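\documentclass[10pt,aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal asymptotic variance of lifted random walks in a confining potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the uniform distribution on a circle, the skew detailed balance condition (SDBC) yields an asymptotic variance that does not grow with the system size. We determine how much of this gain survives in a one-dimensional confining potential of width $L$. For the potentials $|i/L|^{\kappa}$ with $\kappa\ge1$, a site-dependent skewness function reduces the asymptotic variance of all bounded quantities to $O(\sqrt L\,(\log L)^{-1+1/\kappa})$. In the worst case over these quantities, no nearest-neighbor chain with a fixed number of replicas achieves a smaller order. More replicas do help when the quantity is given in advance. For $\kappa=1$ and the sign of the position, the optimum with $2,3,4,\ldots$ replicas is shown to be of order $\sqrt L$, $\sqrt{\log L}$, $\sqrt{\log\log L},\ldots$, and a bounded asymptotic variance takes $(1+o(1))\log^*L$ replicas.
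\end{abstract}

\maketitle

\section{Introduction}

The statistical error of a long Markov-chain Monte Carlo run is set by the asymptotic variance of the measured quantity. Under the detailed balance condition (DBC), rejecting more moves can never reduce this variance~\cite{Peskun}. Lifting escapes from the DBC by replacing each state with several replicas, among which probability circulates~\cite{DHN,CLP}. It can turn diffusion into ballistic motion, although the mixing time remains at least of the order of the inverse conductance~\cite{CLP}. Turitsyn et al.\ gave a recipe with two replicas, based on the skew detailed balance condition (SDBC)~\cite{TCV}.

Sakai and Hukushima formulated this recipe for general discrete systems in terms of a skewness function, and solved it for a random walk on a circle~\cite{SH}. They found that the asymptotic variance is smallest for maximal skewness and the Turitsyn-Chertkov-Vucelja (TCV) flip rate. At that point their formula gives a value independent of the size of the circle, far below the relaxation time. They closed by asking which skewness function is best for a given problem and a given quantity.

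Several parts of this question have been studied since. Andrieu and Livingstone proved that the TCV flip rate minimizes the asymptotic variance once the skewness function is fixed~\cite{AL}. Gagnon and Maire showed, for a broad class of lifted samplers, that lifting loses essentially at most a factor of two~\cite{GM}. Robichon et al.\ computed Green's matrices of two-replica chains on a path~\cite{RMK}. A continuum limit of the lifted walk is the zig-zag process~\cite{BR}. Its asymptotic variance, obtained by Bierkens and Duncan~\cite{BD}, is proportional to the width of the target when the target and the quantity are dilated together. Closest to the present work, Vasdekis and Roberts let the zig-zag speed depend on the position and studied the choice of this speed~\cite{VR}. In the continuum, however, motion at any speed is free of noise. We are not aware of a result that gives the optimal order for a confined lattice walk over all skewness functions, or over all chains with a given number of replicas.

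In this paper we obtain such results for nearest-neighbor chains in one dimension. The simplest case is the target $\pi_i\propto e^{-|i|/L}$ with the sign of $i$ as the quantity. The Metropolis walk has asymptotic variance of order $L^2$, and its usual lift has order $L$. We prove that the optimum over all chains with a fixed number $m$ of replicas is of order
\begin{equation}
\sqrt L\quad(m=2),\qquad \sqrt{\log L}\quad(m=3),\qquad \sqrt{\log\log L}\quad(m=4),\qquad\ldots
\label{eq:list}
\end{equation}
The value for $m=2$ is attained by the algorithm of Ref.~\cite{SH} with a skewness function that rejects most moves. The chains for $m\ge3$ are tailored to the quantity. If one chain has to serve all bounded quantities, we show for every potential $|i/L|^\kappa$ with $\kappa\ge1$ that no fixed number of replicas improves on the SDBC by more than a constant factor.

Section~\ref{sec:setup} fixes the class of chains. Sections~\ref{sec:two} and \ref{sec:many} give the constructions with two and with more replicas. Section~\ref{sec:perf} compares them with the lower bounds, which are proved in the appendices, and Sec.~\ref{sec:sum} discusses the results.

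\section{Markov Chain with Replicas}
\label{sec:setup}

\subsection{Setup}

Let $\bm\pi=(\pi_i)$ be a positive target distribution on the sites of a finite path. An \emph{$m$-replica chain} is an irreducible discrete-time Markov chain $\tilde{\mathsf T}$ with three properties. Each state $x$ lies on a site, and each site carries at most $m$ states. A transition stays on its site or goes to an adjacent one. The stationary probabilities $\tilde\pi_x$ of the states on site $i$ add up to $\pi_i$. No symmetry among the replicas is required. We write $F_{xz}=\tilde\pi_x\tilde T_{xz}$ for the stochastic flow.

A quantity $f$ is a function of the site, and $g=f-\langle f\rangle_{\bm\pi}$ is its centered version. We call $f$ \emph{bounded} if $|g_i|\le1$ for all $i$. The symbols $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Iterated logarithms are defined by
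\begin{equation}
\ell_0=L,\qquad \ell_{k+1}=\max\{1,\log \ell_k\},\qquad \log^*L=\min\{k:\ell_k=1\}.
\end{equation}

\subsection{Asymptotic variance and Poisson equation}

For the stationary chain $(X_t)$, the asymptotic variance is $v=\lim_{t\to\infty}t^{-1}{\rm var}[\sum_{s<t}f(X_s)]$. We work with
\begin{equation}
V=v+{\rm var}_{\bm\pi}[f],
\end{equation}
which differs from $v$ by at most $1$ for a bounded quantity. The following facts are standard~\cite{MT}. The Poisson equation
\begin{equation}
\sum_zF_{xz}(\phi_x-\phi_z)=\tilde\pi_xg_x
\label{eq:poisson}
\end{equation}
has a solution, unique up to an additive constant, and
\begin{equation}
V=2\sum_x\tilde\pi_xg_x\phi_x=\sum_{x,z}F_{xz}(\phi_x-\phi_z)^2 .
\label{eq:energy}
\end{equation}
The process
\begin{equation}
\mathcal M_t=\phi(X_t)-\phi(X_0)+\sum_{s<t}g(X_s)
\label{eq:mart}
\end{equation}
is a martingale with $\mathbb E\mathcal M_t^2=vt$. Finally, if $\Sigma$ is the sum of $g$ over one cycle from a state $o$ back to $o$, then $v=\tilde\pi_o\,\mathbb E\Sigma^2$.

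\subsection{Skew detailed balance condition}

Let $\mathsf T$ satisfy the DBC. The irreversible Metropolis-Hastings (IMH) algorithm~\cite{SH} runs on the states $(i,\pm)$, each of weight $\pi_i/2$. It moves from $(i,\pm)$ to $(j,\pm)$ with probability $T^{(\pm)}_{ij}$ and to $(i,\mp)$ with probability $\Lambda_i^{(\pm)}$, where
\begin{equation}
T^{(\pm)}_{ij}=\frac{1+\Delta^{(\pm)}_{ij}}2T_{ij}\quad(j\ne i),\qquad
\Lambda_i^{(\pm)}=\max\Big\{0,\sum_{j\neq i}\big(T^{(\mp)}_{ij}-T^{(\pm)}_{ij}\big)\Big\}.
\end{equation}
Otherwise it stays where it is. The skewness function obeys $|\Delta^{(\pm)}_{ij}|\le1$ and $\Delta^{(+)}_{ij}=\Delta^{(-)}_{ji}$, which gives the SDBC $\pi_iT^{(+)}_{ij}=\pi_jT^{(-)}_{ji}$. The flip rate displayed is the TCV one. Every irreducible IMH chain on a path, with any admissible flip rate, is a two-replica chain and is covered by our lower bounds.

\section{Algorithm with a Site-Dependent Skewness Function}
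\label{sec:two}

\subsection{Choice of the skewness function}

Let $\mathsf T$ be an irreducible birth-and-death chain on the sites $1,\ldots,\Omega$ with $\Omega\ge2$, and put $Q_i=\pi_iT_{i,i+1}$. Choose currents $0<J_i\le Q_i$ for $1\le i<\Omega$, and set
\begin{equation}
\Delta^{(+)}_{i,i+1}=\Delta^{(-)}_{i+1,i}=\frac{2J_i}{Q_i}-1,\qquad
\Delta^{(+)}_{i+1,i}=\Delta^{(-)}_{i,i+1}=-1 .
\label{eq:skew}
\end{equation}
This is a site-dependent form of case (B) of Ref.~\cite{SH}, and a lattice analog of the speed function of Ref.~\cite{VR}. The usual lift is $J_i=Q_i$.

Write $J_0=J_\Omega=0$ and $\bar J_i=\max\{J_{i-1},J_i\}$. The state $(i,+)$ moves right with probability $J_i/\pi_i$ and flips with probability $(\bar J_i-J_i)/\pi_i$. The state $(i,-)$ moves left with probability $J_{i-1}/\pi_i$ and flips with probability $(\bar J_i-J_{i-1})/\pi_i$. The flips at the two ends make the chain irreducible.

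\subsection{Asymptotic variance}

Equation~(\ref{eq:poisson}) now reads
\begin{equation}
\bar J_i(\phi_i^+-\phi_i^-)+J_i(\phi_i^--\phi_{i+1}^+)=\pi_ig_i,\qquad
\bar J_i(\phi_i^--\phi_i^+)+J_{i-1}(\phi_i^+-\phi_{i-1}^-)=\pi_ig_i .
\end{equation}
With $G_i=\sum_{j\le i}\pi_jg_j$, substitution shows that it is solved by
\begin{equation}
\phi_i^--\phi_{i+1}^+=\frac{2G_i}{J_i},\qquad \phi_i^--\phi_i^+=\frac{G_{i-1}+G_i}{\bar J_i}.
\end{equation}
Summing $V=\sum_i(G_i-G_{i-1})(\phi_i^++\phi_i^-)$ by parts gives $V=\sum_iV_i$, where
\begin{equation}
V_i=\frac{2G_{i-1}^2}{J_{i-1}}+\frac{2G_i^2}{J_i}-\frac{(G_{i-1}+G_i)^2}{\bar J_i}
=\frac{\pi_i^2g_i^2}{\bar J_i}+2\sum_{k=i-1}^{i}G_k^2\Big(\frac1{J_k}-\frac1{\bar J_i}\Big).
\label{eq:exact}
\end{equation}
Terms with the factor $G_0^2=G_\Omega^2=0$ are omitted. In the last expression, the second term comes from the flips and corresponds to the continuum formulas of Refs.~\cite{BD,VR}. The first term comes from the holding times and has no counterpart there. A constant current removes the second term, but it cannot exceed the smallest $Q_i$, which makes the first term large.

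We therefore keep the current constant in the bulk only. Let $P_i=\sum_{j\le i}\pi_j$, let $\Phi=\min_{1\le i<\Omega}Q_i/\min\{P_i,1-P_i\}$ be the conductance, and let $\|\bm\pi\|_2^2=\sum_i\pi_i^2$. Take
\begin{equation}
J_i=\Phi q_i,\qquad q_i=\min\{P_i,1-P_i,\theta\},\qquad \theta=\tfrac12\|\bm\pi\|_2 .
\label{eq:clip}
\end{equation}

\begin{theorem}\label{thm:two}
For every irreducible birth-and-death chain, the IMH algorithm defined by Eqs.~(\ref{eq:skew}) and (\ref{eq:clip}) satisfies $V\le4\|\bm\pi\|_2/\Phi$ for all bounded quantities.
\end{theorem}

\begin{proof}
We have $|G_k|\le\min\{P_k,1-P_k\}$, so $|G_k|\le q_k$ whenever $q_k<\theta$. Let $q\le q'$ be the two numbers $q_{i-1},q_i$. The flip term in $\Phi V_i$ is then at most $2q(q'-q)/q'$. There are three cases.

(i) If $q'=\theta$, then $\Phi V_i\le\pi_i^2/\theta+2(q'-q)$.

(ii) If $P_i<\theta$ or $P_{i-1}>1-\theta$, then $\pi_i=q'-q$ and $\Phi V_i\le(q'-q)(q'+q)/q'\le2(q'-q)$.

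(iii) Otherwise $P_{i-1}<\theta$ and $P_i>1-\theta$, and the first form of Eq.~(\ref{eq:exact}) gives $\Phi V_i\le2q+2q'\le4\theta$.

The sequence $q_i$ rises and then falls, so its total variation is at most $2\theta$. If case (iii) does not occur, $\Phi V\le\|\bm\pi\|_2^2/\theta+4\theta=8\theta$. If it occurs at one site, all other sites are in case (ii), and again $\Phi V\le8\theta$.
\end{proof}

As an example, take the magnetization of the critical mean-field Ising model with $N$ spins under single-spin Metropolis updates. Its distribution has width $N^{3/4}$~\cite{EN}. It is within a factor $e^{1/2}$ of the distribution at inverse temperature $1-1/N$, which is log-concave, and moves toward zero have probability bounded below. Hence $\Phi^{-1}=O(N^{3/4})$ and $\|\bm\pi\|_2^2=O(N^{-3/4})$. Theorem~\ref{thm:two} gives $V=O(N^{3/8})$ for all bounded functions of the magnetization, whereas the time scale of the usual lift is $N^{3/4}$~\cite{TCV,BR}.

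\section{Algorithm with More Than Two Replicas}
\label{sec:many}

From now on the sites are $-n,\ldots,-1,1,\ldots,n$, with $-1$ adjacent to $1$, and $\Pi_i=\sum_{j\ge i}\pi_j$. In this section we assume that, for an integer $L\ge3$ and all $i>0$,
\begin{equation}
\pi_{-i}=\pi_i,\qquad \frac1L\ge\pi_1\ge\pi_2\ge\cdots,\qquad \Pi_i\le2L\pi_i,\qquad 0<f_i=-f_{-i}\le1 .
\label{eq:class}
\end{equation}
For a log-concave target, $\Pi_i/\pi_i$ is nonincreasing. Thus every symmetric log-concave target with $\pi_1\le1/3$ qualifies, with $L=\lfloor1/\pi_1\rfloor$.

A random turning point creates variance because a long excursion accumulates more of $f$ than a short one. With a third replica, the short excursions can be delayed until they accumulate the same amount as the long ones. Let $m\ge3$.

\subsection{Choice of the transition matrix}

Let $s_1$ be the least integer with $4^{s_1}\ge16\ell_{m-2}$, and put $s_2=4^{s_1}$ and $s_{k+1}=2^{s_k/2}$ for $k\ge2$. Since $256^{\ell}\ge16e^{\ell}$ for $\ell\ge1$, induction gives $s_k\ge16\ell_{m-k}$ for $2\le k\le m-1$. Therefore
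\begin{equation}
2^{s_1}<8\sqrt{\ell_{m-2}},\qquad s_{m-1}\ge16\log L .
\label{eq:scales}
\end{equation}
As in slice sampling~\cite{Neal}, we use the level sets of the target. Divide the positive sites into a core and shells,
\begin{equation}
B_0=\{i>0:L\pi_i>2^{-s_1}\},\qquad B_s=\{i>0:2^{-s-1}<L\pi_i\le2^{-s}\}\quad(s\ge s_1),
\end{equation}
and discard the empty ones. Equation~(\ref{eq:class}) gives $\Pi_{i+1}\le e^{-1/(2L)}\Pi_i$, and hence $L\pi_i\le\Pi_{i-L+1}\le\frac12e^{-(i-L)/(2L)}$ for $i\ge L$. It follows that $i\le3Ls$ on the shell $B_s$.

For $1\le k\le m-2$, the shells with $s_k\le s<s_{k+1}$ form group $k$. The shells with $s\ge s_{m-1}$ are added to group $m-2$. Set
\begin{equation}
W_0=2^{s_1+1}L,\qquad W_s=30L\max\{s,s_{k+1}\}\quad\text{for $s$ in group $k$}.
\end{equation}

The $m$ replicas are a slow lane, a return lane, and one forward lane for each group. To each $B_s=\{a,\ldots,b\}$, including the core, we attach the following closed loop:
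\begin{enumerate}
\item[(i)] Move right from $-b$ to $-a$ in the slow lane.
\item[(ii)] Cross the sites $|i|<a$, if there are any, in the forward lane of the group of $s$.
\item[(iii)] Move right from $a$ to $b$ in the slow lane.
\item[(iv)] Move left from $b$ to $-b$ in the return lane, and start again.
\end{enumerate}
The loop carries a current $j_s$. Let $K_s=\sum_{r>s}j_r$. From the outermost shell inward, define $j_s$ and the mean holding times $h_i$ by
\begin{equation}
j_s=\frac{\sum_{i\in B_s}f_i(\pi_i-2K_s)}{W_s-2\sum_{0<i<a}f_i},\qquad
1+h_i=\frac{\pi_i-2K_s}{j_s}\quad(i\in B_s).
\label{eq:js}
\end{equation}
The flow $F$ is the sum of these loops, plus a self-loop of weight $j_s(h_i-1)$ at the slow states on the sites $\pm i$ for $i\in B_s$. Unused states are deleted, and $\tilde T_{xz}=F_{xz}/\sum_yF_{xy}$.

We check that these weights are positive. Let $s\ge s_1$ and suppose that $0<j_r\le2^{-r}/(8L)$ for all shells $r>s$. Then $K_s\le2^{-s}/(8L)$, so $\pi_i-2K_s>2^{-s}/(4L)$ on $B_s$. The numerator of $j_s$ is positive and at most $3s2^{-s}$, and the denominator is at least $24Ls$. Thus $0<j_s\le2^{-s}/(8L)$ and $h_i>1$. For the core, $K_0\le2^{-s_1}/(4L)$ and $0<j_0\le1/(2W_0)=2^{-s_1}/(4L)$, so $h_i>1$ there as well.

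A sum of loops satisfies the balance condition. The total weight on a site $\pm i$ with $i\in B_s$ is $2K_s+j_s(1+h_i)=\pi_i$. Every loop contains the return state $o$ on site $1$, so the chain is irreducible. We have thus obtained an $m$-replica chain. Its flow across the inner bond of $i\in B_s$ is $j_s+K_s<\pi_i/2$ in each direction, which is less than that of the Metropolis walk.

\subsection{Asymptotic variance}

\begin{theorem}\label{thm:many}
Under the assumptions (\ref{eq:class}), for every $m\ge2$ there is an $m$-replica chain, depending on $f$, with $V\le C\sqrt{\ell_{m-2}}$. The constant $C$ is universal.
\end{theorem}

\begin{proof}
For $m=2$, apply Theorem~\ref{thm:two} to the Metropolis walk, whose flow across a bond is half the smaller of the two site weights. Here $\Phi\ge1/(4L)$ and $\|\bm\pi\|_2^2\le1/L$, so $V\le16\sqrt L$.

For $m\ge3$, use the chain just constructed. A cycle from $o$ to $o$ follows the left half of a loop $s$ and then the right half of a loop $s'$. Each index has the distribution $j_s/\tilde\pi_o$, and either $s=s'$ or the two belong to the same group. Given the indices, the times spent in the slow states are independent geometric variables with means $h_i$, and every other state takes one step. By Eq.~(\ref{eq:js}), the mean sum of $f$ along the right half of loop $s$ is
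\begin{equation}
2\sum_{0<i<a}f_i+\sum_{i\in B_s}f_i(1+h_i)=W_s .
\label{eq:equal}
\end{equation}
The left half gives $-W_s$. Hence
\begin{equation}
v=2\sum_sj_s\sum_{i\in B_s}f_i^2h_i(h_i-1)+\tilde\pi_o\,\mathbb E(W_{s'}-W_s)^2
\le2\sum_sW_s\max_{i\in B_s}\pi_i+2\sum_{s>s_{m-1}}j_sW_s^2 .
\end{equation}
For the first sum we used $j_sh_i\le\pi_i$ and Eq.~(\ref{eq:equal}). For the second, we used that $W_s\neq W_{s'}$ only if the larger index exceeds $s_{m-1}$.

In the first sum on the right, the core contributes at most $2\cdot2^{s_1}$. The shells $s_k\le s<s_{k+1}$ contribute at most $60s_{k+1}2^{-s_k}$, which equals $60\cdot2^{s_1}$ for $k=1$ and $60\cdot2^{-s_k/2}$ for $k\ge2$. The remaining shells contribute at most $30\sum_ss2^{-s}$. The first sum is therefore at most $C2^{s_1}$. The second is at most $CL\sum_{s>s_{m-1}}s^22^{-s}\le CL2^{-s_{m-1}/2}$. Equation~(\ref{eq:scales}) completes the proof.
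\end{proof}

\section{Performance Evaluation}
\label{sec:perf}

\subsection{Random walk in a confining potential}

To see how good these constructions are, we take the targets
\begin{equation}
\pi_i\propto\exp(-|i/L|^{\kappa}),\qquad 1\le|i|\le n,\qquad n\ge L\log L,
\label{eq:target}
\end{equation}
with $\kappa\ge1$ and an integer $L\ge3$. The potential is V-shaped for $\kappa=1$ and harmonic for $\kappa=2$. For $\kappa=1$ and $f_i={\rm sgn}\,i$, the Metropolis walk has $V=2\sum G_i^2/Q_i\asymp L^2$, and Eq.~(\ref{eq:exact}) with $J=Q$ gives $V\asymp L$ for its usual lift.

\subsection{Worst case over bounded quantities}

Let $\lambda=L(\log L)^{-1+1/\kappa}$ and let $L$ be large. If a site $b>0$ has $L^{-7/4}\le\pi_b\le L^{-5/4}$, then $b\asymp L(\log L)^{1/\kappa}$ and $b\le n-L$. The slope of the potential is of order $1/\lambda$ between $b$ and $b+L$, and it does not decrease further out. At such a site, therefore,
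\begin{equation}
\pi_{b+1}\asymp\pi_b,\qquad \Pi_b\asymp\lambda\pi_b .
\label{eq:tail}
\end{equation}

Choose $b$ with $\pi_b\asymp1/(\lambda\sqrt L)$. Apply Eq.~(\ref{eq:skew}) to the Metropolis walk with $J=\min\{Q,\pi_b/2\}$ on every bond. For a bounded quantity, Eq.~(\ref{eq:exact}) gives $V_i\le2\pi_i^2/\pi_b$ when $|i|<b$. When $i\ge b$, the two currents at site $i$ are $\pi_i/2$ and $\pi_{i+1}/2$, with $\pi_{n+1}=0$. Since $\Pi_i/\pi_i$ is nonincreasing,
\begin{equation}
V_{\pm i}\le2\pi_i+4(\Pi_b/\pi_b)^2(\pi_i-\pi_{i+1}).
\end{equation}
Summation yields $V\le C[1/(L\pi_b)+1+\lambda^2\pi_b]\le C\lambda/\sqrt L$. Appendix~\ref{app:worst} gives the matching lower bound, and we arrive at the following result.

\begin{theorem}\label{thm:worst}
Fix $\kappa\ge1$ and $m\ge2$. For the target (\ref{eq:target}) and all sufficiently large $L$,
\begin{equation}
\inf_{m\text{-replica chains}}\ \max_{\text{bounded }f}V\asymp\sqrt L\,(\log L)^{-1+1/\kappa},
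\end{equation}
with constants that depend only on $\kappa$ and $m$. This order is attained by the IMH algorithm.
\end{theorem}

\subsection{A quantity given in advance}

For $\kappa=1$, the target (\ref{eq:target}) and the quantity $f_i={\rm sgn}\,i$ satisfy Eq.~(\ref{eq:class}). Appendix~\ref{app:given} shows that Theorem~\ref{thm:many} is sharp in this case for every fixed $m$.

\begin{theorem}\label{thm:given}
Let $\kappa=1$ in Eq.~(\ref{eq:target}) and let $f_i={\rm sgn}\,i$. There are universal constants $c,C>0$ such that, for all $m\ge2$ and $L\ge3$,
\begin{equation}
c\,m^{-5/2}\sqrt{\ell_{m-2}}\ \le\inf_{m\text{-replica chains}}V\ \le\ C\sqrt{\ell_{m-2}} .
\end{equation}
\end{theorem}

This proves the orders listed in Eq.~(\ref{eq:list}). The case $m=2$ shows that no skewness function or flip rate improves on $\sqrt L$, even if it is designed for this one quantity.

Now fix $V_0\ge C$. By Theorem~\ref{thm:many}, $\log^*L+2$ replicas achieve $V\le V_0$. Conversely, $V\le V_0$ forces $\ell_{m-2}\le m^5V_0^2/c^2$, and hence $\log^*L\le m+\log^*(m^5V_0^2/c^2)$. The least number of replicas that achieves $V\le V_0$ is therefore $(1+o(1))\log^*L$.

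\section{Summary and Discussion}
\label{sec:sum}

The size-independent asymptotic variance on the circle does not carry over to a confining potential. For the potentials $|i/L|^\kappa$ with $\kappa\ge1$, the best worst-case value with a fixed number of replicas is $\sqrt L$ up to the logarithmic factor in Theorem~\ref{thm:worst}. The SDBC reaches it when the skewness function makes the current constant in the bulk. Sakai and Hukushima expected the best choice to depend on the measured quantity. For the sign of the position in the V-shaped potential, tailoring gains only a constant factor with two replicas, but every further replica adds one more logarithm.

These results concern the variance per step in an infinitely long run, and the constructions do not shorten the relaxation. For $\kappa=1$, the two-replica chain of Sec.~\ref{sec:perf} crosses the origin only once in about $L^{3/2}$ steps. The constructions also use the whole one-dimensional target, so their role is to mark the limits of the method.

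Theorem~\ref{thm:many} assumes a symmetric target and an odd quantity with one change of sign, and its matching lower bound is proved only for $\kappa=1$ and $f_i={\rm sgn}\,i$. We do not know whether the same hierarchy of upper bounds holds for every bounded quantity, or what replaces it in higher dimensions.

\appendix

\section{Lower bound in the worst case}
\label{app:worst}

In this appendix the constants depend only on $\kappa$ and $m$, and $L$ is large. Suppose that an $m$-replica chain has $V\le V_0=\epsilon\lambda/\sqrt L$ for all bounded quantities. We derive a contradiction for small $\epsilon$.

Put $t=\lceil\lambda\sqrt L\rceil$ and $t'=(2m+1)t$. Let $b$ be the first positive site with $\pi_b\le1/(16t')$. By Eq.~(\ref{eq:tail}), $\Pi_b\asymp L^{-1/2}$. Let $S$ be the set of states on the sites $|i|\le L$, and let $B$ be the set of states on the sites $i\ge b$. Since $\pi_{i+L}\le\pi_i/e$ for $i>0$, we have $\tilde\pi(S)\ge1/2$.

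Let $(Y_s)$ be the stationary chain obtained by recording only the visits to $S\cup B$. If a centered quantity $g$ vanishes outside $S\cup B$, then $\phi$ is harmonic outside this set, so its restriction solves the Poisson equation of $Y$. By Eq.~(\ref{eq:energy}), the value of $V$ for $Y$ is the original one divided by $\tilde\pi(S\cup B)$. It is at most $2V_0$ when $|g|\le1$.

The chain $Y$ can enter $B$ only at site $b$. The probability that it meets $B$ during $[0,t']$ is thus at most $2\Pi_b+2t'\pi_b\le1/4$.

First take $g={\rm sgn}(i)\,\bm1_S$. Suppose that $Y$ stays in $S$ and avoids site $1$ during $[0,t]$. Then $g$ does not change sign, and Eq.~(\ref{eq:mart}) gives $t\le|\mathcal M_t|+|\phi(Y_t)-\phi(Y_0)|$. Erasing the loops of the trajectory leaves fewer than $|S|\le2mL$ transitions. By the Cauchy-Schwarz inequality,
\begin{equation}
t^2\le2\mathcal M_t^2+4mL\sum_{s<t}[\phi(Y_{s+1})-\phi(Y_s)]^2 .
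\end{equation}
The right-hand side has mean at most $12mLV_0t$. The event therefore has probability at most $12m\epsilon$.

Apply this bound to the $m+1$ windows $[2kt,(2k+1)t]$ with $0\le k\le m$, and assume $12m(m+1)\epsilon\le1/4$. With probability at least $1/2$, the chain stays in $S$ up to time $t'$ and visits site $1$ in every window. Site $1$ carries at most $m$ states. On this event there are thus times $s<s'\le t'$ with $Y_s=Y_{s'}$ and $s'-s\ge t$.

Next take $g=\bm1_B-\theta\bm1_S$ with $\theta=\Pi_b/\tilde\pi(S)$. On the same event, its martingale satisfies $|\mathcal M_{s'}-\mathcal M_s|=\theta(s'-s)\ge\Pi_bt$, so $\max_{s\le t'}|\mathcal M_s|\ge\Pi_bt/2$. The maximal inequality for martingales gives
\begin{equation}
\frac12\le\frac{8V_0t'}{(\Pi_bt)^2}\le C\epsilon .
\end{equation}
This is false for small $\epsilon$, which completes the proof of Theorem~\ref{thm:worst}.

\section{Lower bound for a given quantity}
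\label{app:given}

In this appendix $\kappa=1$, $g_i={\rm sgn}\,i$, and all constants are universal. Suppose that an $m$-replica chain satisfies
\begin{equation}
m^5V^2\le c_0\,\ell_{m-2},
\label{eq:suppose}
\end{equation}
where the small constant $c_0$ is chosen last. Since $V\ge1$, both $\ell_{m-2}$ and $L$ are at least $1/c_0$. Moreover $m^5V^2\le c_0L$, and $m,V\le\log L$ if $m\ge3$. For $1\le i\le n-L$ we have
\begin{equation}
L\pi_i\asymp\Pi_i\asymp\Pi_i-\Pi_{i+L}\asymp e^{-i/L}.
\end{equation}

We call $\phi_x$ the \emph{height} of the state $x$. A \emph{gap} of a site is an open interval between two consecutive distinct heights on that site, so a site has at most $m-1$ gaps. We will show that every site near the origin needs $m-1$ long gaps. The current then cannot decay outward as fast as the target requires.

\subsection{Stream function}

For $i\ge1$, let $R_i$ be the set of states on the sites $i,\ldots,n$. Define
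\begin{equation}
\Psi_i(y)=\sum_{x,z\in R_i}F_{xz}\big(\bm1[\phi_x>y]-\bm1[\phi_z>y]\big)
=\sum_{x\text{ on }i}\mu_x\bm1[\phi_x>y],
\label{eq:psi}
\end{equation}
where $\mu_x=\sum_{z\notin R_i}(F_{zx}-F_{xz})$. The second form follows from the balance condition. We have $|\mu_x|\le\tilde\pi_x$ and $\sum_x\mu_x=0$. Hence $|\Psi_i|\le\pi_i$, the function $\Psi_i$ is constant on each gap of site $i$, and it vanishes below and above all the heights on that site.

\begin{lemma}\label{lem:weak}
For every bounded Lipschitz function $\eta$,
\begin{equation}
\Big|\int\eta\Psi_i\,dy-\sum_{x\in R_i}\tilde\pi_x\eta(\phi_x)\Big|
\le\tfrac12\|\eta'\|_\infty V+\|\eta\|_\infty\sqrt{\pi_iV}.
\end{equation}
\end{lemma}

\begin{proof}
The integral equals $\sum_{x,z\in R_i}F_{xz}\int_{\phi_z}^{\phi_x}\eta$. The pairs with $x\in R_i$ and $z\notin R_i$ have total flow at most $\pi_i$. By Eq.~(\ref{eq:energy}) and the Cauchy-Schwarz inequality, adding them changes the sum by at most $\|\eta\|_\infty\sqrt{\pi_iV}$. Replacing each integral by $\eta(\phi_x)(\phi_x-\phi_z)$ changes it by at most $\frac12\|\eta'\|_\infty V$. It remains to use Eq.~(\ref{eq:poisson}) with $g=1$ on $R_i$.
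\end{proof}

The next lemma says that a small variance requires a large current. It is in the spirit of the bound of Aldous and Shepp, by which a chain with few states cannot produce an accurate long delay~\cite{AS}.

\begin{lemma}\label{lem:tall}
There are constants $c_1,c_2\in(0,1/2]$ with the following property. If $1\le k\le n-L$ and $e^{-k/L}\ge CV/L$, then one of the sites $k'\in\{k,k+L\}$ has a gap of length at least $d$ on which $|\Psi_{k'}|>\epsilon_k$, where
\begin{equation}
d=\frac{c_1L}m,\qquad \epsilon_k=\frac{c_2e^{-2k/L}}{m^2LV}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:weak} with $\eta=1$ gives $\int(\Psi_k-\Psi_{k+L})\ge\Pi_k-\Pi_{k+L}-2\sqrt{\pi_kV}\ge c_3e^{-k/L}$ for a constant $c_3>0$. Let $\bar\Psi$ denote $\Psi$ truncated to the range $[-\epsilon_k,\epsilon_k]$. By the first form of Eq.~(\ref{eq:psi}), $\Psi_k$ is obtained from $\Psi_{k+L}$ by adding at most $3m^2L$ nonzero terms. Add them one at a time. Each changes the truncated function by at most $\min\{F_{xz},2\epsilon_k\}\le\sqrt{2\epsilon_kF_{xz}}$, on an interval of length $|\phi_x-\phi_z|$. The Cauchy-Schwarz inequality gives
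\begin{equation}
\int|\bar\Psi_k-\bar\Psi_{k+L}|\le\sqrt{6\epsilon_km^2LV}\le\tfrac12c_3e^{-k/L}
\end{equation}
if $c_2$ is small. Thus $\int|\Psi_{k'}-\bar\Psi_{k'}|\ge\frac14c_3e^{-k/L}$ for one of the two sites. Since $|\Psi_{k'}|\le\pi_k$, the set where $|\Psi_{k'}|>\epsilon_k$ has length at least $c_1L$. Up to endpoints, this set is a union of fewer than $m$ gaps.
\end{proof}

Let $i_*$ be the first site beyond $L+1$ with $\pi_{i_*}\le\epsilon_1/2$. Then
\begin{equation}
e^{i_*/L}\le Cm^2V\le C\sqrt L,
\label{eq:istar}
\end{equation}
so this site exists and $i_*\le n-L$.

\subsection{Number of long gaps}

We claim that every site $1\le i\le i_*$ has $m-1$ gaps of length at least $d$.

Let $m=2$. By Eq.~(\ref{eq:istar}), $\pi_iV/\Pi_i^2\le CV^2/L\le1/4$. Lemma~\ref{lem:weak} then gives $\int\Psi_i\ge\Pi_i/2$. There is therefore a gap, and its length is at least $\Pi_i/(2\pi_i)\ge L/4\ge d$. For $m\ge3$, the claim rests on the following lemma, which uses the fact that the walk moves by at most one site per step.

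\begin{lemma}\label{lem:scale}
Let $m\ge3$ and $A=Cm^5V^2$, with $C$ large. For $1\le i\le i_*$ and $1\le t\le\frac1{10}\log L$, site $i$ has a gap whose length $D$ satisfies $t\le mD/L<Ae^{2t}$.
\end{lemma}

\begin{proof}
Put $k=i+\lceil tL\rceil$. Since $m,V\le\log L$, we have $e^{-k/L}\ge L^{-1/10-o(1)}$, and Lemma~\ref{lem:tall} applies. Let $k'$ be the site it provides and $u_0$ the midpoint of the gap.

Take a smooth function $0\le\eta\le1$ supported in $[-d/2,d/2]$, with $\int\eta=d/2$, $|\eta'|\le C/d$, and $|\eta''|\le C/d^2$. For $i\le r\le k'$, set
\begin{equation}
a_r(u)=\int\eta(y-u)\Psi_r(y)\,dy,\qquad b_r(u)=\sum_{x\in R_r}\tilde\pi_x\eta(\phi_x-u)\ge0 .
\end{equation}
Let $\delta=L^{-2/5}$. Lemma~\ref{lem:weak}, applied to the translates of $\eta$ and $\eta'$, gives $|a_r-b_r|\le\delta$ and $|a_r'-b_r'|\le\delta/L$. Also $|b_r''|\le C/d^2\le\delta/L$. The second form of Eq.~(\ref{eq:psi}) gives, for $r<k'$,
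\begin{equation}
|a_r'(u)|=\Big|\sum_{x\text{ on }r}\mu_x\eta(\phi_x-u)\Big|\le b_r(u)-b_{r+1}(u).
\end{equation}
By Taylor's formula, it follows that
\begin{equation}
b_r(u+w)\ge b_{r+1}(u)-2\delta/L\qquad\text{for }|w|\le1 .
\label{eq:cone}
\end{equation}

Put $\beta=\epsilon_kd/2$. Then $\beta\ge L^{-1/5-o(1)}$, which is much larger than $\delta\log L$. Since $|a_{k'}(u_0)|>\beta$ and $a_{k'}\ge-\delta$, we have $a_{k'}(u_0)>\beta$. Now iterate Eq.~(\ref{eq:cone}) from $k'$ down to $i$. As $tL\le k'-i\le(t+2)L$, we obtain
\begin{equation}
a_i(u)\ge\beta-2\delta-2(t+2)\delta\ge\beta/2\qquad\text{for }|u-u_0|\le tL .
\end{equation}

The heights on site $i$ cut the interval $|u-u_0|\le tL$ into at most $m+1$ pieces. One piece has length at least $2tL/(m+1)\ge tL/m\ge d$. Taking $u$ at its midpoint shows that $\Psi_i\ge\epsilon_k/2$ on this piece. It therefore lies in a gap of length $D\ge tL/m$.

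For the upper bound, apply Lemma~\ref{lem:weak} to the tent function of height $1$ on this gap. It gives $\epsilon_kD/4\le\Pi_i+\delta\le2\Pi_i$. With Eq.~(\ref{eq:istar}), we find $D\le Cm^2LVe^{i/L+2t}\le Cm^4V^2e^{2t}L$.
\end{proof}

Define the increasing sequence $t_0=1$, $t_{r+1}=Ae^{2t_r}$. For $r\ge1$ we have $A\le t_r$, so $10t_{r+1}\le10t_re^{2t_r}\le e^{10t_r}$. If $c_0$ is small, Eq.~(\ref{eq:suppose}) gives $10t_1\le\ell_{m-2}$. Since $\ell_{m-2}>1$, we have $\ell_{k-1}=e^{\ell_k}$ for $1\le k\le m-2$. By induction, $10t_{m-2}\le\ell_1=\log L$.

Lemma~\ref{lem:scale} thus applies to each of $t_0,\ldots,t_{m-2}$. It yields $m-1$ gaps whose values of $mD/L$ lie in the disjoint intervals $[t_r,t_{r+1})$. These gaps are distinct and have length at least $L/m\ge d$, which proves the claim.

\subsection{Decay of the current}

By the claim, all gaps of the sites $1\le i\le i_*$ have length at least $d$. Let $H_i=\max_y|\Psi_i(y)|$. This maximum is attained at the midpoint $y$ of a gap, and $y$ is at distance at least $d/2$ from every height on site $i$.

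By Eq.~(\ref{eq:psi}), $\Psi_i(y)-\Psi_{i+1}(y)$ is a sum of terms $\pm F_{xz}$. In each of them $x,z\in R_i$, at least one of the two states is on site $i$, and their heights are separated by $y$. Such a pair has $|\phi_x-\phi_z|\ge d/2$. Hence
\begin{equation}
H_i-H_{i+1}\le\frac4{d^2}\sum F_{xz}(\phi_x-\phi_z)^2,
\end{equation}
where the sum runs over the pairs whose smaller site is $i$.

Lemma~\ref{lem:tall} with $k=1$ gives a site $k'\le L+1$ with $H_{k'}>\epsilon_1$, whereas $H_{i_*}\le\pi_{i_*}\le\epsilon_1/2$. Summing over $k'\le i<i_*$ and using Eq.~(\ref{eq:energy}), we obtain $\epsilon_1/2\le4V/d^2$, that is, $m^4V^2\ge cL$. This contradicts $m^5V^2\le c_0L$ for small $c_0$, and Theorem~\ref{thm:given} is proved.

\begin{thebibliography}{99}
\bibitem{Peskun} P. H. Peskun, Biometrika \textbf{60}, 607 (1973).
\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. \textbf{10}, 726 (2000).
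\bibitem{CLP} F. Chen, L. Lov\'asz, and I. Pak, in \emph{Proceedings of the 31st ACM Symposium on Theory of Computing} (1999), p.~275.
\bibitem{TCV} K. S. Turitsyn, M. Chertkov, and M. Vucelja, Physica D \textbf{240}, 410 (2011).
\bibitem{SH} Y. Sakai and K. Hukushima, \emph{Eigenvalue analysis of an irreversible random walk with skew detailed balance conditions}, arXiv:1511.08100.
\bibitem{AL} C. Andrieu and S. Livingstone, \emph{Peskun-Tierney ordering for Markov chain and process Monte Carlo: beyond the reversible scenario}, arXiv:1906.06197.
\bibitem{GM} P. Gagnon and F. Maire, \emph{Theoretical guarantees for lifted samplers}, arXiv:2405.15952.
\bibitem{RMK} G. Robichon, C. Monthus, and W. Krauth, \emph{Markov chains at the onset of non-reversibility}, arXiv:2609.05183.
\bibitem{BR} J. Bierkens and G. Roberts, Ann. Appl. Probab. \textbf{27}, 846 (2017).
\bibitem{BD} J. Bierkens and A. Duncan, \emph{Limit theorems for the Zig-Zag process}, arXiv:1607.08845.
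\bibitem{VR} G. Vasdekis and G. O. Roberts, \emph{Speed Up Zig-Zag}, arXiv:2103.16620.
\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. (Cambridge University Press, 2009), Chap.~17.
\bibitem{EN} R. S. Ellis and C. M. Newman, J. Stat. Phys. \textbf{19}, 149 (1978).
\bibitem{Neal} R. M. Neal, Ann. Statist. \textbf{31}, 705 (2003).
\bibitem{AS} D. Aldous and L. Shepp, Stochastic Models \textbf{3}, 467 (1987).
\end{thebibliography}

\end{document}
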